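# CRITICAL DISCOUNT FACTORS FOR ADAPTIVE APPROXIMATIONS OF DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

Whitt (1978) suggested approximating a dynamic program by a sequence of finite models, each built from the solution of the one before. This procedure is shown to converge for all monotone contraction operator models of modulus $c$ and all admissible aggregation rules if and only if $c<1/3$. When the last $w$ solutions are used, the exact condition is $c<c_w$, where the $c_w$ are explicit algebraic numbers $1/3,\ \sqrt2-1,\ldots$ increasing to $c_\infty=1/2$. The counterexamples have one action per state, and for finite $w$ they have finitely many states. For the midrange rule, the critical modulus is $3/5$ when one solution is used and $2/3$ when all are used. Two remedies are given. The two extreme aggregation rules converge for every $c<1$, and using $m$ steps of successive approximation to form the partitions changes the exact condition to $c^m<c_w$.

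**1. Introduction and summary.** Theorem 5.1 of Whitt (1978) says that a monotone contraction operator model, however large, has finite approximations of arbitrary accuracy. The proof groups state-action pairs by the size of $h(s,a,f)$, where $h$ is the local income function and $f$ is the optimal return function. The construction therefore needs the very function it is meant to approximate. In the first remark after the theorem, Whitt suggests a heuristic way around this: form the $n$th partition with the solution of the $(n-1)$st finite model in place of $f$. Does the theorem survive this substitution? We determine exactly when it does.

The procedure is defined in §2, where we let each partition depend on the last $w$ solutions, $1\le w\le\infty$. Whitt's proposal is the case $w=1$. In §3 we prove convergence when the contraction modulus $c$ is below a constant $c_w$. In §4 we show that none of these constants can be improved. For finite $w$ and $c>c_w$, the procedure can cycle on a finite Markov reward chain, whether it uses representatives taken in a fixed order or uniform weights. With unlimited memory and $c\ge1/2$, there is a countable chain on which it never improves on the initial estimate zero. In §5 we treat the midrange rule, which minimizes Whitt's distance between the two models. In §6 we give two ways to obtain convergence when $c$ is near 1. The critical moduli are as follows.

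| Rule | $w=1$ | $w=2$ | $w=3$ | $w=\infty$ |
|---|---|---|---|---|
| Worst admissible rule, or representatives in a fixed order | $1/3$ | $\sqrt2-1$ | $\approx0.461$ | $1/2$ |
| Midrange | $3/5$ | in $[3/5,2/3]$ | in $[3/5,2/3]$ | $2/3$ |
| Upper or lower | $1$ | $1$ | $1$ | $1$ |

Some extensions appear in §7.

The closest earlier estimates concern a fixed partition. They bound the error by a multiple of $(1-c)^{-1}$ times the oscillation of $f$ on the cells; see Lemma 5.1 of Whitt (1978), Tsitsiklis and Van Roy (1996) and Li and Bertsekas (2025). The sufficiency of $c<1/3$ is a routine consequence of such estimates. What we add are the counterexamples and the other exact thresholds.

Among adaptive methods, Bertsekas and Castañon (1989) group states by residuals between steps of successive approximation, and Forghieri et al. (2024) refine a partition progressively. Chen et al. (2021) group states by current values. Their convergence theorem assumes aggregated phases of bounded length with vanishing step sizes, so it does not cover solving the aggregate models. Rakhsha et al. (2024) solve surrogate models that agree with the true one on the last few iterates, and obtain convergence from the accuracy of a prior model. Our method for finite $w$ is to turn recursive distance bounds into a metric and then realize that metric by an example. A similar strategy was used for averaged nonexpansive maps by Bravo and Cominetti (2018).

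**2. The adaptive procedure.** We use the model of Denardo (1967). Let $S$ be the state space, $A_s$ the action space at $s$, and $V$ the space of bounded real functions on $S$. All norms are supremum norms. For $v\in V$, write $Qv(s,a)=h(s,a,v)$. We assume that each $Qv$ is bounded, that $Q$ is monotone, and that $\|Qu-Qv\|\le c\|u-v\|$ for a fixed $c<1$. The operator $Fv(s)=\sup_aQv(s,a)$ is then a monotone contraction of modulus $c$, and its fixed point is $f$.

Fix an initial estimate $v_0\in V$, a *memory* $w\in\{1,2,\ldots,\infty\}$, and *meshes* $\epsilon_n\in(0,1]$ with $\epsilon_n\to0$. Put
$$W_n=\{k:\max(0,n-w)\le k<n\}.$$
At stage $n\ge1$, give each pair $(s,a)$ the *label*
$$\big(\lfloor Qv_k(s,a)/\epsilon_n\rfloor\big)_{k\in W_n}.\tag{2.1}$$
Two states belong to the same *cell* if their actions carry the same set of labels. A *block* consists of all pairs that have a given label and whose state is in a given cell. There are finitely many cells and blocks.

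The $n$th small model has the cells as its states and the blocks of a cell as the actions there. We identify its return functions with the members of $V$ that are constant on cells. Its local income at the block $B$ is a number $\Phi_B(Qv)$. The *rule* $\Phi$ is *admissible* if the small model is again a monotone contraction operator model and
$$\inf_BQv\le\Phi_B(Qv)\le\sup_BQv .$$
This is Whitt's condition (4.5). Let $v_n$ be the optimal return function of the small model. We say that the procedure *converges* if $\|v_n-f\|\to0$. Whitt's proposal has $w=1$ and $\epsilon_n=1/n$.

The following rules are admissible. The first three kinds are Whitt's (4.1), (4.3) and (4.2).

- A *point rule* selects a state from each cell and evaluates $Qv$ at a selected action of that state in $B$. The *first-state rule* selects the first state of the cell in an enumeration of $S$ that is the same at all stages.
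- A *weighted rule* averages $Qv$ over $B$. The *uniform rule* uses equal weights.
- The *midrange rule* takes $(\inf_BQv+\sup_BQv)/2$.
- The *upper* and *lower rules* take $\sup_BQv$ and $\inf_BQv$.

Let $G_n(s,a)=\Phi_B(Qv_n)$, where $B$ is the block containing $(s,a)$ at stage $n$. A state has actions in every block of its cell, so
$$v_n(s)=\max_aG_n(s,a).\tag{2.2}$$

LEMMA 2.1. *Let the rule be admissible.*

(a) *The sequence $(v_n)$ is bounded.*

(b) *Let $k\in W_n$. If a function $Z$ lies between $\inf_BQv_n$ and $\sup_BQv_n$ on each block $B$ of stage $n$, then $\|Z-Qv_k\|\le c\|v_n-v_k\|+\epsilon_n$. In particular,*
$$\|v_n-Fv_k\|\le c\|v_n-v_k\|+\epsilon_n.\tag{2.3}$$

(c) *Each of the numbers $\|v_n-f\|$ and $\|v_{n+1}-v_n\|$ is at most $(1+c)/(1-c)$ times the other, plus $\epsilon_{n+1}/(1-c)$.*

PROOF. (a) For $n\ge1$, we have $\|v_n\|\le\|Qv_n\|\le\|Q0\|+c\|v_n\|$.

(b) The oscillation of $Qv_k$ on a block is at most $\epsilon_n$, and $\|Qv_n-Qv_k\|\le c\|v_n-v_k\|$. For (2.3), take $Z=G_n$ and maximize over actions.

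(c) The residual $\|Fv_n-v_n\|$ lies between $(1-c)\|v_n-f\|$ and $(1+c)\|v_n-f\|$. By (2.3), it differs from $\|v_{n+1}-v_n\|$ by at most $c\|v_{n+1}-v_n\|+\epsilon_{n+1}$. ∎

**3. Convergence.** For finite $w$, let $p=\lfloor(w+1)/2\rfloor$ and $q=w+1-p$. Define $c_w$ as the root in $(0,1/2)$ of
$$(1-2x)(1-x^p-x^q)=x^{w+1}.\tag{3.1}$$
On $[0,1/2]$ the left side decreases from 1 to 0 and the right side increases, so the root is unique. It increases with $w$ to the limit $c_\infty=1/2$. In particular, $c_1=1/3$ and $c_2=\sqrt2-1$.

With $\theta=c_w$, put
$$b_t=1+(1-2\theta)\theta^{-t},\qquad t\ge1.$$
This sequence is positive, increasing and convex. It satisfies
$$b_t=\theta(b_1+b_{t+1}),\qquad b_{w+1}=b_p+b_q.\tag{3.2}$$
The first identity follows by substitution, and the second is a restatement of (3.1).

THEOREM 3.1. *If $1\le w\le\infty$ and $c<c_w$, then the procedure converges for every model, every initial estimate and every admissible rule.*

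PROOF. Suppose first that $w$ is finite, and let
$$a_t=\limsup_{n\to\infty}\|v_{n+t}-v_n\|.\tag{3.3}$$
For $1\le t<w$, inequality (2.3) compares both $v_n$ and $v_{n+t}$ with $Fv_{n-1}$. Hence
$$a_t\le c(a_1+a_{t+1}).$$
For $t=w$, apply the triangle inequality along $v_n,\ Fv_{n-1},\ Fv_{n-1+p},\ v_{n+w}$. Since $n-1+p=n+w-q\in W_{n+w}$, this gives
$$a_w\le c(a_1+a_p+a_q).$$
Let $\kappa=\max_{1\le t\le w}a_t/b_t$. These inequalities and (3.2) yield $\kappa\le(c/c_w)\kappa$. Thus $a_1=0$, and Lemma 2.1(c) gives convergence.

If $w=\infty$, let $D_k$ be the diameter of $\{v_n:n\ge k\}$. Comparing every $v_n$, $n>k$, with $Fv_k$ gives
$$D_{k+1}\le2cD_k+2\sup_{n>k}\epsilon_n.$$
Therefore $D_k\to0$ when $c<1/2$, and Lemma 2.1(c) applies again. ∎

**4. Counterexamples.** A *reward chain* is a model with one action per state and $Fv=r+cPv$, where $r$ is bounded and $P$ is substochastic. Its blocks are its cells. For each of the rules listed in §2, $v_n$ is the unique solution of
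$$v=\Pi_nFv,\tag{4.1}$$
where $\Pi_n$ applies the rule on each cell of stage $n$.

Six states are enough to defeat the original proposal.

EXAMPLE 4.1. Let $w=1$ and $1/3\le c<1$, and put $H=(1-c)^{-1}$. For each sign $\sigma=\pm1$ there are three states.

- State $x^\sigma$ pays $\sigma$ and moves to $x^{-\sigma}$.
- State $y^\sigma$ pays $\sigma$ and moves to $x^\sigma$.
- State $z^\sigma$ pays 0. It moves to $x^\sigma$ with probability $(1-c)/(2c)$ and to $x^{-\sigma}$ otherwise.

Use the first-state rule, listing the $z$'s first and the $x$'s last, and let $v_0=0$. At stage 1 the cell of $x^\sigma$ is $\{y^\sigma,x^\sigma\}$, so $v_1(x^\sigma)=\sigma H$. Then
$$Fv_1(x^\sigma)=Fv_1(z^\sigma)=\sigma(1-2c)H.$$
At stage 2 each $x^\sigma$ is therefore represented by one of the $z$'s, which forces $v_2(x^\sigma)=0$. Hence $Fv_2=Fv_0$, and the argument repeats. The estimate $v_n(x^+)$ alternates between $H$ and $0$, whereas $f(x^+)=(1+c)^{-1}$. For $c$ near 1, the error at odd stages is almost the largest return possible with rewards in $[-1,1]$.

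The next two theorems show that Theorem 3.1 is exact for every memory.

THEOREM 4.1. *Let $w<\infty$ and $c_w\le c<1$. There are a finite reward chain with discount factor $c$ and a point rule such that, from $v_0=0$, the sequence $(v_n)$ is eventually periodic and $\liminf\|v_n-f\|>0$. If $c>c_w$, there is such a chain for the first-state rule, and there is one for the uniform rule.*

THEOREM 4.2. *Let $w=\infty$ and $1/2\le c<1$. There is a countable reward chain with discount factor $c$ on which the first-state rule, from $v_0=0$, gives $\|v_n-f\|\ge\|f\|>0$ for all $n$. If $c>1/2$, there is also such a chain for the weighted rule obtained by conditioning a suitable fixed probability measure of full support on the cells.*

In the remaining examples we compute with *exact cells*: two states share a cell at stage $n$ if and only if $Fv_k$ has the same value at both for every $k\in W_n$. This entails no loss. In each example the functions $Fv_k$ take only finitely many values altogether. Multiplying the rewards and the initial estimate by a large constant makes distinct values differ by at least 1. The labels (2.1) then produce the exact cells, whatever the meshes.

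The proof of Theorem 4.1 uses a lemma that is needed again in §5. Fix a finite $w$ and an integer $N>w$. A *profile* is an $N$-periodic real sequence $g=(g_n)_{n\in\mathbb Z}$. Let $\Gamma$ be a finite set of profiles, and let $L$ consist of all sums of a constant profile and a convex combination of members of $\Gamma$. Call $L$ *$(\theta,\lambda)$-reproducing* if $0$ is an interior point of $L$ and, for each $g\in\Gamma$, there are $u\in L$ and $z^n\in L$, $n\in\mathbb Z$, such that
$$z^n_k=u_k\quad(n-w\le k<n),\qquad g_n=\theta\,[(1-\lambda)u_n+\lambda z^n_n].\tag{4.2}$$
We may take $z^{n+N}=z^n$. The idea is that a state whose successors follow the profile $u$ shares its cell at stage $n$ with a state whose successors follow $z^n$. Aggregating the two produces the profile $g$.

LEMMA 4.1. *Suppose that a $(\theta,\lambda)$-reproducing set exists and $0<\theta\le c<1$. In each of the following cases there is a finite reward chain with discount factor $c$ such that, from $v_0=0$, the sequence $(v_n)$ is eventually periodic and $\liminf\|v_n-f\|>0$:*

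(a) *$\lambda=1$ and $c=\theta$, with a suitable point rule;*

(b) *$\lambda=1$ and $c>\theta$, with the first-state rule, and likewise with the uniform rule;*

(c) *$\lambda=1/2$, $w=1$ and $c>\theta$, with the midrange rule.*

PROOF. Adding a constant $\gamma$ to $g$, and $\gamma/\theta$ to $u$ and the $z^n$, preserves (4.2). We may thus assume that $g_0=0$ for all $g\in\Gamma$. For each $g$ we first construct a finite list of profiles in $L$, one of them called the *base*, with the following property.

(∗) For every $n\ge1$, the rule gives $g_n/c$ when applied to the $n$th coordinates of those members of the list that agree with the base on $W_n$.

In case (a), take the list $z^1,\ldots,z^N,u$ with base $u$, and select $z^n$ at stage $n$. In all other cells select the first member.

In the other cases, multiply $u$ and the $z^n$ by $\theta/c$. They become interior points of $L$, and (4.2) holds with $c$ in place of $\theta$. Let $R=N+w-1$, and treat $z^1,\ldots,z^R$ as separate profiles. Make the following changes, all small enough to stay in the interior of $L$. Add a constant to $u$ so that $u_n\ne g_n/c$ for every $n$. For each $j\le R$, reset $z^j$ on $W_j$ and at $j$ so that again $z^j=u$ on $W_j$ and $(1-\lambda)u_j+\lambda z^j_j=g_j/c$. Then $z^j_j\ne u_j$. Finally, perturb the other coordinates of $z^j$ so that it equals $u$ only at the residues of $W_j$ modulo $N$.

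Now $z^j$ agrees with $u$ on $W_n$ if and only if $W_n\subseteq W_j$ modulo $N$. For $n\ge w$, this holds only for the one index $j\in[w,R]$ congruent to $n$. For $n<w$, it holds for $j=n$ and for no smaller $j$. The list $z^1,\ldots,z^R,u$, with base $u$, therefore satisfies (∗) for the first-state rule. It also satisfies (∗) in case (c), where the rule is always applied to exactly two members.

For the uniform rule, repeat $z^j$ exactly $M^{R+1-j}$ times. For $j=R,R-1,\ldots,1$ in turn, adjust $z^j_j$ so that (∗) holds at stage $j$. The other members involved at that stage are the base and copies of profiles $z^i$ with $i>j$. These have already been fixed, and their total weight in the average is $O(1/M)$. Each adjustment is thus $O(1/M)$. For large $M$, the profiles remain in $L$ and the relations $z^j_j\ne u_j$ persist. Stages after $R$ repeat stages in $[w,R]$, so (∗) holds for all $n$.

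We now build the chain. For each $g\in\Gamma$ and $\sigma=\pm1$, create a group of states, one for each member of the list for $g$. Let $x_g^\sigma$ be the state corresponding to the base. Choose positive offsets $K_g$ that are large and far apart. Consider a state $y$ of the group $(g,\sigma)$, with profile $z$. Because $g'_0=0$ for all $g'\in\Gamma$, we can write
$$z_k=z_0+\sum_{g'\in\Gamma}\alpha_{g'}g'_k$$
with a probability vector $\alpha$. Let $y$ pay $\sigma K_g+cz_0$ and move to each $x_{g'}^{\sigma'}$ with probability $\alpha_{g'}/2$. Define
$$Y_k(y)=\sigma K_g+cz_k .$$
Then $F0=Y_0$. Also, the offsets cancel in the transitions, so
$$v(x_g^\sigma)=\sigma K_g+g_k\ \text{ for all }g,\sigma\quad\text{implies}\quad Fv=Y_k.\tag{4.3}$$

Suppose that $Fv_k=Y_k$ for $k<n$. The offsets keep different groups in different cells. By (∗), the function $v=\Pi_nY_n$ has $v(x_g^\sigma)=\sigma K_g+g_n$. By (4.3), $Fv=Y_n$, so $v$ solves (4.1) and equals $v_n$. By induction, $v_n=\Pi_nY_n$ for all $n\ge1$. This sequence is periodic for $n\ge w$.

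Since $L$ has an interior point, for each $n$ some $g\in\Gamma$ has $g_{n+1}\ne g_n$. Thus $\|v_{n+1}-v_n\|$ is bounded away from zero, and Lemma 2.1(c) completes the proof. ∎

PROOF OF THEOREM 4.1. It suffices to find a $(\theta,1)$-reproducing set with $\theta=c_w$. Let $N=2w$. For residues $k,l$ at cyclic distance $t\in[1,w]$, put $d(k,l)=b_t$, and put $d(k,k)=0$. By (3.2) and convexity,
$$b_w=\theta(b_1+b_p+b_q)\le\theta(2b_1+b_w),$$
so $b_w\le2b_1$. All nonzero values of $d$ lie in $[b_1,2b_1]$, and hence $d$ is a metric.

We claim that if $i=k-\alpha$ and $j=l-\beta$, with $1\le\alpha,\beta\le w$, then
$$d(k,l)\le\theta\,[d(k,i)+d(i,j)+d(j,l)].\tag{4.4}$$
Here $d(k,i)=b_\alpha$ and $d(j,l)=b_\beta$, and we may assume $\alpha\le\beta$. Let $t$ be the cyclic distance between $k$ and $l$, and $\tau$ the cyclic distance between $i$ and $j$. Then $t\le\tau+\beta-1$. The case $t=0$ is trivial. Otherwise, by (3.2), it is enough to show that $b_{t+1}\le d(i,j)+b_\beta$. There are three cases.

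- If $\tau=0$, then $t+1\le\beta$.
- If $\tau\ge1$ and $t<w$, then $b_{t+1}\le b_w\le2b_1$.
- If $\tau\ge1$ and $t=w$, then $\tau+\beta\ge w+1$. Monotonicity and convexity give $b_\tau+b_\beta\ge b_p+b_q=b_{w+1}$.

This proves (4.4).

Let $L$ be the set of profiles satisfying $|g_k-g_l|\le d(k,l)$ for all $k,l$. Let $\Gamma$ be the set of vertices of the polytope $\{g\in L:g_0=0\}$. Zero is an interior point of $L$. Given $g\in\Gamma$, define
$$u_i=\min\{g_l/\theta+d(l,j)+d(j,i):\ 1\le l\le N,\ l-w\le j<l\}.$$
This is a minimum of functions that are 1-Lipschitz for $d$, so $u\in L$. For $n-w\le i<n$, we have
$$|u_i-g_n/\theta|\le d(n,i).$$
Indeed, the upper bound on $u_i$ comes from taking $(l,j)=(n,i)$ modulo $N$. The lower bound comes from $g_n-g_l\le d(n,l)$ and (4.4).

Consequently, the partial function equal to $u$ on $\{n-w,\ldots,n-1\}$ and to $g_n/\theta$ at $n$ is 1-Lipschitz. A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space (McShane 1934). Such an extension is a profile $z^n\in L$ satisfying (4.2) with $\lambda=1$. ∎

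PROOF OF THEOREM 4.2. We use parameters $\theta\in[1/2,c]$ and $\eta\in(0,1]$. For $\sigma=\pm1$, take states $x_l^\sigma$, $l\ge0$, and $y_l^\sigma$, $l\ge1$. Define $Fv(x_0^\sigma)=\sigma$ and, for $l\ge1$,
$$\begin{aligned}
Fv(x_l^\sigma)&=\sigma(1-\theta)+\theta\,[\eta\, v(x_{l-1}^\sigma)+(1-\eta)v(x_l^\sigma)],\\
Fv(y_l^\sigma)&=\sigma(1-\theta)+\theta\, v(x_{l-1}^{-\sigma}).
\end{aligned}\tag{4.5}$$
Since $\theta\le c$, this is a reward chain with discount factor $c$. We have $f(x_l^\sigma)=\sigma$ and $\|f\|=1$. It is enough to show that, for suitable parameters and all $k\ge0$,
$$v_k(x_l^\sigma)=\sigma\ \text{ for }l<k,\qquad v_k(x_l^\sigma)=0\ \text{ for }l\ge k.\tag{4.6}$$

All functions with the values (4.6) have the same image $Y_k$ under $F$. For $l\ge1$ it is given by the following table.

| | $l<k$ | $l=k$ | $l>k$ |
|---|---|---|---|
| $\sigma Y_k(x_l^\sigma)$ | $1$ | $1-\theta+\theta\eta$ | $1-\theta$ |
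| $\sigma Y_k(y_l^\sigma)$ | $1-2\theta$ | $1-2\theta$ | $1-\theta$ |

The initial estimate satisfies (4.6). Suppose that (4.6) holds for all $k<n$. Then each $x_l^\sigma$ with $l<n$ is a cell by itself at stage $n$, and
$$C_n^\sigma=\{x_l^\sigma,y_l^\sigma:l\ge n\}$$
is a single cell. Suppose also that
$$\Pi_nY_n=0\quad\text{on }C_n^+\cup C_n^-.\tag{4.7}$$
Then $\Pi_nY_n$ has the values (4.6) with $k=n$. It therefore solves (4.1) and equals $v_n$. Thus only (4.7) remains to be arranged.

For the first-state rule, list the states by increasing $l$, with $y_l^\pm$ before $x_l^\pm$. The representative of $C_n^\sigma$ is $y_n^\sigma$, so (4.7) holds with $\theta=1/2$ and $\eta=1$.

For the weighted rule, take $\theta=c>1/2$ and $\eta=1$. Give $y_l^\sigma$ and $x_l^\sigma$ masses proportional to $\beta^{2l}$ and $\beta^{2l+1}$. The mean of $\sigma Y_n$ on $C_n^\sigma$ is $1-\theta-\theta(1-\beta)^2$. This vanishes for $\beta=1-\sqrt{(1-\theta)/\theta}\in(0,1)$. ∎

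REMARKS. (1) Keeping only the states with $l\le\ell$ in the first-state example gives a chain with $4\ell+2$ states on which the error is at least $\|f\|$ for $\ell$ stages.

(2) The failure affects policies too. In Example 4.1, add a last state with two actions: move to $x^+$ with no reward, or stop with reward $K$, where $c/(1+c)<K<cH$. At all large odd stages this state is a cell by itself, and the small model chooses the first action. The loss $K-c/(1+c)$ can be made arbitrarily close to $2c^2/(1-c^2)$.

**5. The midrange rule.** The midrange rule minimizes the largest discrepancy between the two local income functions on each block. It tolerates a larger modulus than the point rules, but it too has a critical value below 1.

THEOREM 5.1. *With the midrange rule, the procedure converges for every model, initial estimate and memory if $c<3/5$. When $w=\infty$, it does so if $c<2/3$.*

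PROOF. The function $Z=2G_n-Qv_n$ lies between the extremes of $Qv_n$ on each block. Lemma 2.1(b) gives
$$\|G_n-\tfrac12(Qv_n+Qv_k)\|\le\tfrac12(c\|v_n-v_k\|+\epsilon_n),\qquad k\in W_n.\tag{5.1}$$
By (2.2), $\|v_i-v_j\|\le\|G_i-G_j\|$. Apply (5.1) at stages $n+t$ and $n$, each with the preceding index as $k$. Pair $Qv_{n+t}$ with $Qv_{n-1}$, and $Qv_{n+t-1}$ with $Qv_n$. With $a_t$ as in (3.3) and $a_0=0$, we obtain
$$a_t\le c\,[a_1+\tfrac12(a_{t-1}+a_{t+1})],\qquad t\ge1.$$
The sequence $1-3^{-t}$ satisfies this relation with equality when $c=3/5$. The number $\kappa=\sup_{t\ge1}a_t/(1-3^{-t})$ is finite by Lemma 2.1(a), and it satisfies $\kappa\le(5c/3)\kappa$. Thus $a_1=0$ when $c<3/5$.

If $w=\infty$, apply (5.1) at two stages after $k$, using this same $k$ for both. The diameters from §3 then satisfy $D_{k+1}\le(3c/2)D_k+\sup_{n>k}\epsilon_n$. In both cases Lemma 2.1(c) finishes the proof. ∎

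THEOREM 5.2. *With the midrange rule and $v_0=0$, the procedure fails to converge*

(a) *on some finite reward chain, if $w=1$ and $3/5<c<1$;*

(b) *on some countable reward chain, if $2\le w\le\infty$ and $2/3<c<1$.*

PROOF. (a) Fix $\theta\in(3/5,c)$ and put $x=\theta/2$. By Lemma 4.1(c), it suffices to find a $(\theta,1/2)$-reproducing set. The binomial series for $(1-4x^2)^{-1/2}$ gives
$$\sum_{t\ge0}2\binom t{\lfloor t/2\rfloor}x^{t+1}=\frac{1+2x}{\sqrt{1-4x^2}}-1=\sqrt{\frac{1+\theta}{1-\theta}}-1>1 .$$
Choose $T$ so that the terms with $t<T$ sum to at least 1, and let $N=T+1$.

Let $E$ be the shift on profiles, $(Eg)_n=g_{n-1}$. By unimodality of the binomial coefficients, the absolute values of the coefficients of $(1-E)(1+E)^t$ sum to $2\binom t{\lfloor t/2\rfloor}$. For $t<T$ this polynomial has degree less than $N$. Hence there is a profile $\zeta^t$ with $\|\zeta^t\|\le1$ and
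$$[(1-E)(1+E)^t\zeta^t]_0=2\binom t{\lfloor t/2\rfloor}.$$
Define $g^T=0$ and, for $t=T-1,\ldots,0$,
$$g^t=x[(1+E)g^{t+1}+\zeta^t].$$
Then $g^0=\sum_{t<T}x^{t+1}(1+E)^t\zeta^t$, so $g^0_0-g^0_{-1}\ge1$.

Let $\Gamma$ consist of all shifts of the profiles $\pm g^t$, $0\le t<T$, together with all profiles whose entries are $\pm x$. The corresponding set $L$ has zero as an interior point. Every $g\in\Gamma$ has the form $x[(1+E)u+\zeta]$ with $u\in L$ and $\|\zeta\|\le1$.

The set $L$ is convex, contains all shifts of $\pm g^0$, and is invariant under adding constants. For each $n$ it therefore contains a profile $z^n$ with $z^n_{n-1}=u_{n-1}$ and $z^n_n=u_{n-1}+\zeta_n$. Then $g_n=\theta(u_n+z^n_n)/2$, which is (4.2).

(b) Use the chain (4.5) with $\theta=c$ and $\eta=3-2/c\in(0,1)$. The extremes of $\sigma Y_n$ on $C_n^\sigma$ are $1-2c$ and $1-c+c\eta=2c-1$. Thus (4.7) holds, which settles the case $w=\infty$.

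For finite $w\ge2$, note that $0<1-c<2c-1<1$. The set $C_n^\sigma$ is exactly the set where $Y_{n-1}=\sigma(1-c)$, so it is still a cell. For $n\ge2$, the state $x_{n-1}^\sigma$ is the only one at which $(Y_{n-2},Y_{n-1})=\sigma(1-c,\,2c-1)$, so it is still a cell by itself. Every other $x_l^\sigma$ with $l<n$ lies in the set where $Y_{n-1}=\sigma$, and $Y_n=\sigma$ throughout that set. Hence $\Pi_nY_n$ again has the values (4.6), and the induction goes through. ∎

**6. Two remedies.** The upper and lower rules have the largest discrepancy that admissibility permits. Nevertheless, they always converge. Models of this kind are familiar as a source of bounds on $f$; see Givan, Leach and Dean (2000). Here they also make the iterates nearly monotone.

THEOREM 6.1. *With the upper rule or the lower rule, for every model, initial estimate and memory,*
$$\|v_n-f\|\le c\|v_{n-1}-f\|+(1-c)^{-1}\epsilon_n,\qquad n\ge2.$$
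*In particular, the procedure converges for every $c<1$.*

PROOF. For the upper rule, $G_n\ge Qv_n$. Hence $v_n\ge Fv_n$, and so $v_n\ge f$, for all $n\ge1$. Let $n\ge2$ and $\gamma=\|(v_n-v_{n-1})^+\|$. Monotonicity and contraction give $Qv_n\le Qv_{n-1}+c\gamma$. Therefore
$$v_n\le Fv_{n-1}+c\gamma+\epsilon_n\le v_{n-1}+c\gamma+\epsilon_n.$$
It follows that $\gamma\le\epsilon_n/(1-c)$ and that $f\le v_n\le Fv_{n-1}+\epsilon_n/(1-c)$. For the lower rule, take $\gamma=\|(v_{n-1}-v_n)^+\|$ and reverse the comparisons between functions. ∎

A second remedy keeps the rule and spends more effort on the partitions. In the *procedure of depth $m$*, the label (2.1) is formed from all the functions $QF^jv_k$ with $k\in W_n$ and $0\le j<m$. Thus $m$ steps of successive approximation are taken from each solution.

THEOREM 6.2. *Let $m\ge1$ and $1\le w\le\infty$. The procedure of depth $m$ converges for all models of modulus $c$, all initial estimates and all admissible rules if and only if $c^m<c_w$.*

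PROOF. The proof of Lemma 2.1(b) gives $\|v_n-F^{j+1}v_k\|\le c\|v_n-F^jv_k\|+\epsilon_n$ for $k\in W_n$ and $j<m$. Hence
$$\|v_n-F^mv_k\|\le c^m\|v_n-v_k\|+m\epsilon_n.$$
This is (2.3) for the contraction $F^m$, whose fixed point is $f$. The proofs of Lemma 2.1(c) and Theorem 3.1 now give sufficiency.

Suppose that $c^m\ge c_w$. Take a chain $Fv=r+c^mPv$ and a point rule from Theorem 4.1 or 4.2, and let $(v_n)$ be the resulting nonconvergent sequence of depth 1. We subdivide each transition into $m$ steps. The new chain has discount factor $c$ and states $(y,i)$, $0\le i<m$. It moves from $(y,i)$ to $(y,i+1)$ for $i<m-1$, and from $(y,m-1)$ to $(y',0)$ with probability $P(y,y')$. The reward at $(y,i)$ is
$$r(y)1_{\{i=0\}}+K(y,i)-cK(y,i+1),$$
where $K(y,0)=K(y,m)=0$ and the other offsets are chosen below. Call its operator $\hat F$, and put
$$\hat v_k(y,0)=v_k(y),\qquad \hat v_k(y,i)=K(y,i)+c^{m-i}Pv_k(y)\quad(i\ge1).$$
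For $1\le j\le m$ and $i\ge1$, substitution gives
$$\hat F^j\hat v_k(y,0)=Fv_k(y),\qquad
\hat F^j\hat v_k(y,i)=\begin{cases}\hat v_k(y,i),& j\le m-i,\\ K(y,i)+c^{m-i}PFv_k(y),& j>m-i.\end{cases}$$
These functions take finitely many values, so we may again compute with exact cells.

Start from $\hat v_0$, and suppose that the solutions before stage $n$ are the $\hat v_k$. Large offsets separate the layer $i=0$ from the others. The cells in that layer are then the original cells, and we keep their representatives. Thus $\hat v_n$ solves (4.1) for the new chain, provided that it is constant on each of the remaining cells.

If the chain is finite, choose offsets so far apart that each remaining cell is a single state. For the countable chain, which has $\theta=1/2$ and $\eta=1$, take $K(y,i)=iK$ for $1\le i<m$, with $K$ large. Each remaining cell then lies in one layer, and $PFv_{n-1}$ is constant on it. Every nonzero row of $P$ puts the same mass on a single state $x_l^\sigma$. At that state, $(Fv_{n-1},v_n)$ equals $(\sigma,\sigma)$ or $(\sigma/2,0)$. Hence $PFv_{n-1}$ determines $Pv_n$, and $\hat v_n$ is constant on the cell.

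By induction, the procedure of depth $m$ generates $(\hat v_n)$, which does not converge. ∎

REMARK. As $c\to1$, the least depth that guarantees convergence is asymptotic to $\log(1/c_w)/(1-c)$. Unlimited memory only lowers the constant from $\log3$ to $\log2$.

**7. Extensions.** (1) Theorem 3.1 uses aggregation only through boundedness and (2.3). It therefore applies to any bounded sequence in which $v_n$ is the fixed point of a contraction $F_n$ of modulus $c$ with $F_nv_k=Fv_k$ for $k\in W_n$. Agreement of this kind is the idea of value equivalence in Grimm et al. (2020). The examples of §4 have this form, with $F_n=\Pi_nF$. Thus $c_w$ is also the exact threshold for this class of surrogate schemes, although a particular scheme may do better.

(2) When the mesh is held fixed, the cycles of Lemma 4.1 do not depend on exact ties. Choose a small constant mesh of which none of the finitely many nonzero numbers $Y_k(y)$ is a multiple. Only finitely many small models occur, and the solution of each depends continuously on $(r,P)$. All sufficiently close chains therefore generate the same partitions and also cycle.

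(3) For the midrange rule with $1<w<\infty$, we have shown only that the critical modulus lies in $[3/5,2/3]$. We have also left open whether that rule always converges at the critical values themselves, namely $c=3/5$ for $w=1$ and $c=2/3$ for $w=\infty$.
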